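# Optimal Sample Complexity for Aggregating Agents' Judgments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC judgment aggregation model of Zhang and Conitzer, each of $m$ agents labels $\ell$ random examples using a noisy copy of a correct concept. We improve both their general Occam's Razor theorem and their theorem on binary linear concepts, and prove matching lower bounds. Under the original hypotheses of Occam's Razor, the number of agents can be bounded independently of the size of the concept class, and the number of data points shrinks with the noise. For binary linear concepts, we determine up to constant factors which pairs $(m,\ell)$ permit exact recovery, at every noise rate and every confidence level. An efficient algorithm with no tuning parameters attains these bounds, assuming only a finite second moment in place of a third.

## Introduction

Someone who builds a decision policy from human judgments pays for two things: recruiting people, and collecting their answers. Further answers from one person reveal more about that person's view, but only further people can correct the errors in it. How much of each resource is needed?

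Zhang and Conitzer (2019) formalized this question. Their general result (their Theorem 1) shows that empirical error minimization recovers a concept from a finite class $\mathcal C$ when the numbers of agents and of data points both scale with $\log|\mathcal C|$. For linear concepts with $n$ binary weights and noise rate $\eta$ (their Theorem 3), they use $O(\log(n/\delta)/(1-\eta)^2)$ agents and $O(n\log(n/\delta)/(1-\eta)^2)$ data points. They give no lower bound for the general result. In the linear model, their lower bound on data points covers one data point per agent and leaves a factor of $\log(n/\delta)$ open.

We find the optimal form of both theorems. In each, both requirements can be lowered. After recalling the model, we treat general concept classes, and then the linear model. Proofs not given in the main text appear in full at the end.

### Related Work

The closest work is that of Zhang and Conitzer (2019), with which we compare each theorem below. Other models of *learning from several sources* allow different labeling functions on different distributions (Deng and Qiao 2024), corrupted sources (Konstantinov et al. 2020), or bounded label noise (Hanashiro, Shetty, and Jaillet 2026). In those models the sources are given, whereas here they are sampled and their number is a cost. Our general upper bound adapts two classical tools: the double sample of Vapnik and Chervonenkis (1971), and variance-sensitive bounds on excess error (see Boucheron, Bousquet, and Lugosi 2005).

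Without noise, the linear model is the *binary perceptron*. Baum and Lyuu (1991) showed that $O(n)$ uniform Boolean examples determine the target, and Barbier et al. (2019) analyze optimal estimation and message passing asymptotically at linear sample size. The algorithm of Zhang and Conitzer is a form of the clipped Hebb rule (Golea and Marchand 1993). Ours is a variant of *binary iterative hard thresholding* (Jacques et al. 2013). We take from Matsumoto and Mazumdar (2022; 2025) the plan of proving contraction through a uniform deviation bound. Their guarantees concern Euclidean error with Gaussian examples, and require at least order $n^{3/2}$ examples at the accuracy that ensures exact recovery. Mazumdar and Sangwan (2025) study exact recovery of sparse binary vectors. None of these works has noise that is shared among the labels of one agent.

Our lower bounds in the linear model relate to *inference under information constraints*. For fixed $\eta\in(0,1)$ and fixed $\delta$, an $\Omega(n\log n)$ bound already follows from the work of Goyal, Kindler, and Saks (2008) on generalized noisy decision trees. Our contribution is the optimal joint dependence on all parameters. We use the method of Shamir (2014), which divides the information in a report among the coordinates. We add an entropy estimate for small noise, and a change of measure for small failure probabilities.

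## The PAC Judgment Aggregation Model

An example shows what can be gained.

**Example 1.** A test has $n$ attributes, each of which counts either for or against passing. Every judge has about $\sqrt n$ of these signs wrong, at random. We want all the correct signs with probability $1-1/n$. The guarantee of Zhang and Conitzer asks for order $\log n$ judges and order $n\log n$ verdicts. By Theorem 3 below, a constant number of judges and $O(n)$ verdicts are enough.

**Definition 1** (Zhang and Conitzer 2019)**.** An instance consists of a distribution $\mathcal D$, a finite class $\mathcal C$ of at least two $\{-1,1\}$-valued concepts, and a noisy mapping $\nu$ from concepts to distributions over $\mathcal C$. Given a ground truth $c^*\in\mathcal C$, the agents' concepts $A=(c^1,\dots,c^m)$ are i.i.d. from $\nu(c^*)$. Agent $j$ reports $\ell$ pairs $(x^{j,k},y^{j,k})$, where the $x^{j,k}$ are independent draws from $\mathcal D$ and $y^{j,k}=c^j(x^{j,k})$. An algorithm *recovers the ground truth* if, for every $c^*$, it outputs $c^*$ with probability at least $1-\delta$.

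Throughout, $m,\ell\ge1$, $N=\ell m$, and $\delta\in(0,1/4]$. We write $d(c,c')=\Pr_{x\sim\mathcal D}[c(x)\ne c'(x)]$, and $d_H$ for Hamming distance. A variable $X$ is sub-Gaussian with parameter $\beta$ if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\beta^2\lambda^2/2}$ for all real $\lambda$.

## General Algorithms for PAC Aggregation

### An Optimal Occam's Razor

The two conditions and the algorithm below are exactly those of Zhang and Conitzer. Their theorem asks for $m$ of order $\beta^2\ln(|\mathcal C|/\delta)/\alpha^2$ and $\ell m$ of order $\ln(|\mathcal C|/\delta)/\alpha^2$.

**Theorem 1** (Optimal Occam's Razor)**.** *Let $\alpha>0$ and $\beta\ge0$. Assume that for every $c\in\mathcal C$, with $c_\nu\sim\nu(c)$:*

1. *$\mathbb E\,d(c,c_\nu)\le\mathbb E\,d(c',c_\nu)-\alpha$ for all $c'\ne c$;*
2. *$d(c',c_\nu)$ is sub-Gaussian with parameter $\beta$ for all $c'\in\mathcal C$.*

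*Let $\tau=\min\{1,\beta\sqrt{\ln|\mathcal C|}\}$. There is an absolute constant $C$ such that, if*

$$m\ge C\,\frac{\tau^2+\beta^2\ln(1/\delta)}{\alpha^2}\qquad\text{and}\qquad \ell m\ge C\,\frac{(\tau+\alpha)\ln(|\mathcal C|/\delta)}{\alpha^2},$$

*then with probability at least $1-\delta$ the ground truth is the unique concept with the fewest disagreements with the reported labels.*

We comment on the bounds before proving them.

**Dependence on $|\mathcal C|$.** Since $\tau\le1$, the number of agents stops growing once $\ln|\mathcal C|$ reaches $1/\beta^2$. A richer class then calls for more answers, but no more people.

**Dependence on $\beta$.** The number of data points now benefits from small noise. At $\beta=0$ we obtain the classical bound $O(\ln(|\mathcal C|/\delta)/\alpha)$ with a single agent, which improves the earlier bound by a factor of $1/\alpha$.

*Proof of Theorem 1.* Let $\mathrm{err}(c)=\mathbb E\,d(c,c^1)$ and $\mathrm{err}_A(c)=\frac1m\sum_jd(c,c^j)$.

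First we show that $\mathrm{err}(c^*)\le2\tau$. Some $c'$ has probability at least $1/|\mathcal C|$ under $\nu(c^*)$. By Condition 2,

$$1/|\mathcal C|\le\Pr[d(c',c^1)=0]\le\exp(-\mathrm{err}(c')^2/2\beta^2).$$

So $\mathrm{err}(c')\le\beta\sqrt{2\ln|\mathcal C|}$. This also holds for $\beta=0$, when $d(c',c^1)$ is constant. Condition 1 gives $\mathrm{err}(c^*)\le\mathrm{err}(c')\le2\tau$.

Next we show that the event

$$\mathcal E:\quad |\mathrm{err}_A(c)-\mathrm{err}(c)|\le\alpha/4\ \text{ for all }c\in\mathcal C$$

fails with probability at most $\delta/2$. This is trivial if $\beta=0$. If $0<\tau<1$, the union bound $2|\mathcal C|\exp(-m\alpha^2/32\beta^2)$ suffices.

Suppose that $\tau=1$. View concepts as unit vectors in $L^2(\mathcal D)$, so that $d(c,c')=(1-\langle c,c'\rangle)/2$. Put

$$f_j=c^j-\mathbb Ec^j,\qquad \bar f=\frac1m\sum_jf_j,\qquad \Phi(f)=\max_{c\in\mathcal C\cup-\mathcal C}\langle c,f\rangle.$$

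Then $\Phi$ is 1-Lipschitz, and $\mathcal E$ fails exactly when $\Phi(\bar f)>\alpha/2$.

Choose a uniformly random subset $I\subseteq[m]$, and set $U=\frac2m\sum_{j\in I}f_j$ and $V=\frac2m\sum_{j\notin I}f_j$. Then $U-\bar f=\bar f-V=\frac1m\sum_j\pm f_j$ with independent signs. As $\|f_j\|\le2$, its expected squared norm given $A$ is at most $4/m$. Hence, whatever $A$ is, this norm is at most $\sqrt{8/m}\le\alpha/12$ with probability at least $1/2$.

Let $\hat c$ attain $\Phi(U)$, with ties broken in a fixed order. If the norm bound holds and $\mathcal E$ fails, then

$$\langle\hat c,V\rangle\ge\Phi(U)-\alpha/6\ge\Phi(\bar f)-\alpha/4>\alpha/4 .$$

On the other hand, condition on $I$ and on the agents in $I$. This fixes $\hat c$, and by Condition 2 the variable $\langle\hat c,V\rangle$ is centered and sub-Gaussian with parameter $4\beta/\sqrt m$. Therefore

$$\Pr[\mathcal E\text{ fails}]\le2\Pr[\langle\hat c,V\rangle>\alpha/4]\le2\exp(-m\alpha^2/512\beta^2)\le\delta/2 .$$

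Finally, fix $A$ satisfying $\mathcal E$, and fix $c\ne c^*$. Then $\Delta=\mathrm{err}_A(c)-\mathrm{err}_A(c^*)\ge\alpha/2$. The $N$ variables $\mathbb I[c(x^{j,k})\ne y^{j,k}]-\mathbb I[c^*(x^{j,k})\ne y^{j,k}]$ are independent, lie in $[-1,1]$, and have average mean $\Delta$. Each has second moment

$$d(c,c^*)\le\mathrm{err}_A(c)+\mathrm{err}_A(c^*)\le\Delta+4\tau+\alpha/2\le2\Delta+4\tau .$$

By Bernstein's inequality, their sum is nonpositive with probability at most

$$\exp\left(-\frac{N\Delta^2}{8(\Delta+\tau)}\right)\le\exp\left(-\frac{N\alpha^2}{32(\alpha+\tau)}\right)\le\frac{\delta}{2|\mathcal C|}.$$

A union bound over $c$ finishes the proof. □

### A Matching Lower Bound

Neither requirement can be weakened in terms of these parameters, even for algorithms that know $\mathcal D$ and $\nu$.

**Theorem 2** (Lower Bound: General Classes)**.** *Let $M\ge e^{16}$, $\alpha\in(0,1/8]$, $\beta\in(0,1/2]$, and $\tau=\min\{1,\beta\sqrt{\ln M}\}$. For each of the bounds*

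$$m=\Omega\left(\frac{\tau^2+\beta^2\ln(1/\delta)}{\alpha^2}\right),\qquad \ell m=\Omega\left(\frac{(\tau+\alpha)\ln(M/\delta)}{\alpha^2}\right),$$

*there is an instance with $|\mathcal C|\le M$, satisfying Conditions 1 and 2, on which that bound is necessary for recovering the ground truth. The implied constants are absolute.*

## Tight Bounds in the Linear Setting

Now let $\mathcal C=\{-1,1\}^n$ with $n\ge2$, where $c$ labels $x\in\mathbb R^n$ by $\operatorname{sgn}(c\cdot x)$. Following one of the conventions of Zhang and Conitzer, a tie has label $\operatorname{sgn}(0)=0$. The coordinates of $x$ are i.i.d. from a symmetric distribution $\mathcal D_0$ with finite, nonzero variance. Independently for each weight, the noisy mapping substitutes a uniform sign with probability $\eta\in[0,1)$. Thus each weight is wrong with probability $p=\eta/2$. All constants in this setting depend only on $\mathcal D_0$.

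Write $L=\ln(n/\delta)$ and $\Lambda=\ln(1/\delta)/m$, and define

$$J=(1-\eta)\ln\frac{2-\eta}{\eta},\qquad g=\frac{\Lambda}{\ln(e+\Lambda/(\eta n))},\qquad r=1+\eta n+g,$$

with $J=\infty$ and $g=0$ when $\eta=0$. Here $J$ is the evidence that one agent's weight carries about the correct weight. The quantity $2r$ bounds the average number of wrong weights per agent, at confidence $1-\delta$.

### An Efficient Learning Algorithm

The algorithm of Zhang and Conitzer correlates each attribute's sign with the label. Ours first subtracts the label predicted by the current hypothesis, and then adds back the expected contribution of that prediction. As the hypothesis improves, most terms vanish and the variance falls.

> **ALGORITHM 1:** Iterated aggregation of binary judgments.
>
> **Input:** the $N$ labeled samples $(x^{j,k},y^{j,k})$.
>
> 1. Let $\hat\kappa\leftarrow\frac1{nN}\sum_{j,k}\operatorname{sgn}\big(\sum_ix_i^{j,k}\big)\sum_i\operatorname{sgn}(x_i^{j,k})$ and $h\leftarrow(1,\dots,1)$.
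> 2. Repeat $\lfloor\log_2n\rfloor+1$ times:
>    - For all $i$, let $u_i\leftarrow\hat\kappa h_i+\frac1N\sum_{j,k}\big(y^{j,k}-\operatorname{sgn}(h\cdot x^{j,k})\big)\operatorname{sgn}(x_i^{j,k})$.
>    - For all $i$, let $h_i\leftarrow1$ if $u_i\ge0$, and $h_i\leftarrow-1$ otherwise.
>
> **Output:** $h$.

**Theorem 3** (Binary Judgments, All Noise Rates)**.** *There is a constant $C$ such that Algorithm 1 recovers the ground truth, in $O(\ell mn\log n)$ time, whenever*

$$m\ge C\,\frac LJ\qquad\text{and}\qquad \ell m\ge C\,\frac{n+L\sqrt{nr}}{(1-\eta)^2}.$$

To interpret the second bound, we note that

$$m\ge L/(4J)\quad\Longrightarrow\quad g=O(\ln n).\tag{1}$$

Indeed, the premise gives $g\le\Lambda\le4\ln(2/\eta)$, which settles the cases $\Lambda\le1$ and $\eta\ge n^{-2}$. Otherwise $\Lambda/(\eta n)\ge\eta^{-1/2}$, and so $g\le8\ln(2/\eta)/\ln(1/\eta)\le12$.

**Comparison with the earlier bounds.** We have $J\ge2(1-\eta)^2$, and $r=O(n)$ by (1). So, up to constants, Theorem 3 never needs more agents or data than Theorem 3 of Zhang and Conitzer. For small $\eta$ it saves a factor of order $\ln(1/\eta)$ in agents, until a single agent suffices. For $\eta\le1/\ln^2n$ and polynomially small $\delta$, it needs only $O(n)$ data points. It also drops their third-moment assumption. The price is $O(\log n)$ passes over the data instead of one.

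### Lower Bounds

Every term in Theorem 3 is necessary, for every admissible $\mathcal D_0$ and every $\ell$.

**Theorem 4** (Lower Bound: Binary Judgments)**.** *There is $n_0$, depending only on $\mathcal D_0$, such that for $n\ge n_0$ any algorithm that recovers the ground truth must have*

$$m\ge\frac{L}{4J}\qquad\text{and}\qquad \ell m=\Omega\left(\frac{n+L\sqrt{nr}}{(1-\eta)^2}\right).$$

By (1), Theorems 3 and 4 take a simpler form unless $\eta$ and $\delta$ are both very small.

**Corollary 1.** *Let $n\ge n_0$, and suppose that $\eta\ge(\ln n)/n$ or $\ln(1/\delta)\le\sqrt{n/\ln n}$. Then, up to constant factors, recovery is possible exactly when*

$$m\ge\frac{\ln(n/\delta)}{(1-\eta)\ln\frac{2-\eta}\eta}\qquad\text{and}\qquad \ell m\ge\frac{n\,(1+\sqrt\eta\,\ln(n/\delta))}{(1-\eta)^2}.$$

This settles the logarithmic gap left by Theorem 6 of Zhang and Conitzer. The full factor $\ln(n/\delta)$ is needed when $\eta$ is bounded away from zero, and it fades as the noise vanishes. Their lower bound $m=\Omega(L/(1-\eta)^2)$ (their Theorem 5) should likewise be read with $\eta$ bounded away from zero, since one agent is enough at $\eta=0$. In that range it agrees with ours.

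## Discussion

In both settings, agents and answers pay for different things. A rich concept class mainly costs answers, and the number of agents is governed largely by their reliability. In the linear model the two resources also interact through the term $g$. A small panel may happen to be unusually inaccurate, and at very high confidence extra answers are needed to cover that event.

Some questions remain. Theorem 2 is a worst-case statement, so particular instances may be easier. In the linear model, we have not determined the leading constants, nor treated attributes with infinite variance or weights that are not binary.

# Omitted Proofs

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(a\|b)$ for that between Bernoulli distributions. If an event has probability $a$ under $P$ and $b$ under $Q$, data processing gives

$$\mathrm{KL}(P\|Q)\ge\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2.\tag{2}$$

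Both lower bounds use the following standard consequence.

**Lemma 1** (Testing Lemma)**.** *Let $P_0,\dots,P_s$ be the laws of one agent's report under $s+1\ge2$ distinct ground truths. If the ground truth can be recovered, then $m\max_i\mathrm{KL}(P_i\|P_0)\ge\frac14\ln(s/\delta)$.*

*Proof.* Under ground truth $0$, some ground truth $i\ge1$ is output with probability at most $\delta/s$. Under ground truth $i$, it is output with probability at least $3/4$. Apply (2) to the $m$ independent reports, and use $\ln(s/\delta)\ge2\ln2$. □

## Proof of Theorem 2

We use two known facts.

First, a Bernoulli variable with mean $q<1/2$ is sub-Gaussian with squared parameter $(1-2q)/(2\ln\frac{1-q}q)$ (Kearns and Saul 1998; Berend and Kontorovich 2013). For $q\le1/4$ this is at most $1/\ln(1/q)$.

Second, there is a set $G\subseteq\{-1,1\}^K$ with $|G|\ge e^{K/8}$ and pairwise Hamming distances at least $K/4$. This is the Gilbert–Varshamov bound: choose points greedily and bound the volume of a ball by Hoeffding's inequality.

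**The construction.** Fix an integer $K\ge8$ and $w\in(0,1/2]$. The domain has three parts, with masses $w$, $w$ and $1-2w$. The first is $[K]$, and the second is the set of affine maps $\phi:\mathbb F_2^{2K}\to\mathbb F_2^2$. Each carries the uniform distribution. The third is a single point that all concepts label $1$. Identifying $\{-1,1\}$ with $\mathbb F_2$, we define two kinds of concepts:

- For $v\in G$, the concept $t_v$ labels $i\in[K]$ by $v_i$, and labels every $\phi$ by $1$.
- For $u,z\in\{-1,1\}^K$, the concept $a_{u,z}$ labels $i$ by $u_i$, and labels $\phi$ by $-1$ exactly when $\phi(u,z)=0$.

There are at most $2^K+4^K\le e^{2K}$ concepts. The events $\phi(u,z)=0$ have probability $1/4$ and are pairwise independent. Hence

$$d(t_v,a_{u,z})=w\left(\frac{d_H(v,u)}K+\frac14\right),\qquad d(a_{u',z'},a_{u,z})=w\left(\frac{d_H(u',u)}K+\frac38\,\mathbb I[(u',z')\ne(u,z)]\right).$$

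Any two distinct concepts are at distance at least $w/4$.

**The case $\alpha\le\tau/64$.** Let $K$ be either $K_1=\lfloor\frac12\ln M\rfloor$ or $K_2=\min\{K_1,\lceil2/\beta^2\rceil\}$, and let $w=\frac12\min\{1,\beta\sqrt K\}$. In both cases $K\ge8$, $|\mathcal C|\le M$ and $w\ge\tau/4$. So $\gamma=4\alpha/w\le1/4$.

Let $\nu$ leave each $a_{u,z}$ unchanged. Let $\nu(t_v)$ be the law of $a_{u,z}$, where the $u_i$ are independent with means $\gamma v_i$, and $z$ is uniform and independent of $u$.

Both conditions are immediate for $c=a_{u,z}$. For $c=t_v$, we have $\mathbb E\,d_H(u',u)=\mathbb E\,d_H(v,u)+\gamma d_H(u',v)$ for every $u'$. The gap in Condition 1 is therefore at least $w\gamma/4=\alpha$ against any other $t_{v'}$. Against any $a_{u',z'}$ it is at least

$$w\left(\tfrac38(1-2^{-K})-\tfrac14\right)\ge w/16\ge\alpha.$$

For Condition 2, the normalized Hamming distance has sub-Gaussian parameter $1/(2\sqrt K)$. The indicator vanishes with probability at most $2^{-K}$, so it has parameter $2/\sqrt K$. Parameters are subadditive even for dependent variables, by Hölder's inequality. The total is at most $2w/\sqrt K\le\beta$.

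Now let $P_v$ be the law of a report under $t_v$. Between two such ground truths, each coordinate of $u$ contributes relative entropy at most $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Condition on the agent's unlabeled points, with $s_1$ in the first part and $s_2$ in the second. The relative entropy of the labels is always at most $3\gamma^2K$.

The points in the second part involve $2s_2$ uniformly random linear forms in $z$. If these forms are linearly independent, the values $\phi(u,z)$ are uniform and independent of $u$, and the relative entropy is at most $3\gamma^2s_1$. Given $s_2$, they are dependent with probability at most $\min\{1,(2^{2s_2}-1)2^{-K}\}\le2s_2/K$. Since $\mathbb Es_1=\mathbb Es_2=w\ell$,

$$\mathrm{KL}(P_{v'}\|P_v)\le3\gamma^2\min\{K,3w\ell\}.$$

Lemma 1, with $s=|G|-1\ge e^{K/16}$, yields

$$m=\Omega\left(\frac{w^2}{\alpha^2}\Big(1+\frac{\ln(1/\delta)}K\Big)\right),\qquad N=\Omega\left(\frac{w\,(K+\ln(1/\delta))}{\alpha^2}\right).$$

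For $K=K_2$ we have $w^2/K\ge\beta^2/12$, which gives the bound on agents. Taking $K=K_1$ gives the bound on data points.

**The case $\alpha>\tau/64$.** Since $m\ge1$, it is enough to prove $m=\Omega(\beta^2\ln(1/\delta)/\alpha^2)$ and $N=\Omega(\ln(M/\delta)/\alpha)$.

For the first bound, take two concepts at distance $2\alpha$, and let $\nu$ exchange them with probability $q=\frac14e^{-4\alpha^2/\beta^2}$. The gap is $2\alpha(1-2q)\ge\alpha$, and the sub-Gaussian parameter is at most $2\alpha/\sqrt{\ln(1/q)}\le\beta$. Because $\alpha>\tau/64\ge\beta/64$, the relative entropy per agent is at most $\ln(1/q)=O(\alpha^2/\beta^2)$. Now apply Lemma 1.

The second bound is the usual noiseless argument (cf. Ehrenfeucht et al. 1989). Use only the concepts $t_v$, with $K=K_1$, $w=4\alpha$, and no noise. They are indistinguishable if no point falls in the first part. So $(1-w)^N\le2\delta$, which gives $wN=\Omega(\ln(1/\delta))$.

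Also, with probability at least $1/2$, at most $2wN$ points fall in the first part. For uniform $v\in G$, counting the possible labels gives $3/4\le1/2+2^{2wN}/|G|$. Together these bounds give $wN=\Omega(K_1+\ln(1/\delta))$. □

## Proof of Theorem 3

Rescale $\mathcal D_0$ to have variance $1$. Write $\rho=1-\eta=1-2p$ and $S=\sum_ix_i$. We use the Kolmogorov–Rogozin inequality (Rogozin 1961) in the following form: for i.i.d. non-constant $x_1,\dots,x_k$ and all $t\ge0$,

$$\sup_{u\in\mathbb R}\Pr[\,|x_1+\dots+x_k-u|\le t\,]=O\big((1+t)/\sqrt k\big),\tag{3}$$

where the constant depends only on their distribution. By symmetry, (3) also holds with arbitrary fixed signs on the summands.

The first lemma plays the role of the sensitivity lemma of Zhang and Conitzer, without a third moment.

**Lemma 2** (Correlation Lemma)**.** *Let $\kappa=\mathbb E[\operatorname{sgn}(S)\operatorname{sgn}(x_1)]$. Then $\mathbb E[\operatorname{sgn}(c\cdot x)\operatorname{sgn}(x_i)]=\kappa c_i$ for all $c$ and $i$. Moreover, $\kappa\ge a/\sqrt n$ for a constant $a\in(0,1]$.*

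*Proof.* The identity follows from invariance under permutations and sign changes of the coordinates.

The function $\psi(t)=\mathbb E\operatorname{sgn}(t+x_2+\dots+x_n)$ is odd and nondecreasing, so $\operatorname{sgn}(x_1)\psi(x_1)\ge0$. This variable is not almost surely zero, because $\mathbb E[x_1\psi(x_1)]=\mathbb E|S|/n>0$. Thus $\kappa>0$ for every $n$.

Finally, $\sqrt n\,\kappa=\mathbb E[\operatorname{sgn}(S)\,n^{-1/2}\sum_i\operatorname{sgn}(x_i)]$. The variables in this expectation have second moment at most $1$, so they are uniformly integrable. The bivariate central limit theorem then gives $\sqrt n\,\kappa\to\sqrt{2/\pi}\,\mathbb E|x_1|>0$. □

The second lemma quantifies the reduction in variance, for a whole set of coordinates at once.

**Lemma 3** (Residual Lemma)**.** *Let $d_H(c,h)=t$, let $B\subseteq[n]$ have size $b\ge1$, and fix signs $\sigma_i$. Define*

$$W=\sum_{i\in B}\sigma_i\operatorname{sgn}(x_i),\qquad V=(\operatorname{sgn}(c\cdot x)-\operatorname{sgn}(h\cdot x))\,W.$$

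*There is a constant $C_1\ge1$ such that, for $|\lambda|\le b^{-1/2}$,*

$$\ln\mathbb Ee^{\lambda(V-\mathbb EV)}\le C_1\lambda^2b\sqrt{(t+b)/n}.$$

*Proof.* Let $D$ be the event that $c$ and $h$ label $x$ differently, and let $Y=(W^2/b)e^{2|W|/\sqrt b}$. Since $W/\sqrt b$ is centered and sub-Gaussian with parameter $1$, we have $\mathbb EY^2=O(1)$. Also,

$$\ln\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb E[e^{\lambda V}-1-\lambda V]\le\tfrac12\lambda^2\,\mathbb E[V^2e^{|\lambda V|}]\le2\lambda^2b\,\mathbb E[Y\mathbb I_D].$$

This proves the lemma when $t+b>n/2$.

Otherwise, write $c\cdot x=R+U$ and $h\cdot x=R-U$, where $U$ collects the $t$ coordinates on which $c$ and $h$ differ. The event $D$ implies $|R|\le|U|$. Condition on these $t$ coordinates of $x$ and on those in $B$. This fixes $U$ and $Y$, and leaves at least $n/2$ independent summands in $R$. By (3), Cauchy–Schwarz and $\mathbb EU^2=t$,

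$$\mathbb E[Y\mathbb I_D]=O\big(\mathbb E[Y(1+|U|)]/\sqrt n\big)=O\big((1+\sqrt t)/\sqrt n\big).$$

Since $b\ge1$, the lemma follows. □

We now prove the theorem. Let $\bar c=\frac1m\sum_jc^j$ and

$$Z_i(h)=\frac1N\sum_{j,k}\big(y^{j,k}-\operatorname{sgn}(h\cdot x^{j,k})\big)\operatorname{sgn}(x_i^{j,k})-\kappa(\bar c_i-h_i).$$

By Lemma 2, $\mathbb E[Z_i(h)\mid A]=0$ for each fixed $h$. Consider four events:

- $\mathcal E_1$: $c_i^*\bar c_i\ge\rho/2$ for all $i$.
- $\mathcal E_2$: $\sum_jd_H(c^j,c^*)\le2mr$.
- $\mathcal E_3$: $|\hat\kappa-\kappa|\le\rho\kappa/4$.
- $\mathcal E_4$: $\sum_{i\in B}c_i^*Z_i(h)>-\rho\kappa|B|/4$ for all nonempty $B\subseteq[n]$ and all $h$ with $d_H(h,c^*)<2|B|$.

**The events imply success.** In a round that starts from $h$, we have $u_i=\kappa\bar c_i+(\hat\kappa-\kappa)h_i+Z_i(h)$. By $\mathcal E_1$ and $\mathcal E_3$, any coordinate that is wrong after the round satisfies $c_i^*Z_i(h)\le-\rho\kappa/4$. Let $B$ be the set of these coordinates. By $\mathcal E_4$, we must have $|B|\le d_H(h,c^*)/2$. So every round at least halves the number of errors, and none remain after $\lfloor\log_2n\rfloor+1$ rounds. Since $\mathcal E_4$ covers all $h$ simultaneously, reusing the data is harmless.

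It remains to bound the failure probabilities. When $\eta=0$, the events $\mathcal E_1$ and $\mathcal E_2$ always hold.

**Event $\mathcal E_1$.** Coordinate $i$ fails only if the fraction of agents who have it wrong exceeds $q=p+\rho/4\ge1/4$. By the Chernoff bound, this has probability at most $e^{-m\,\mathrm{kl}(q\|p)}$.

If $p\le2^{-8}$, then (2) gives $\mathrm{kl}(q\|p)\ge\frac18\ln(1/p)\ge J/8$. If $p>2^{-8}$, then $J=\rho\ln(1+\rho/p)\le256\rho^2$, while Pinsker's inequality gives $\mathrm{kl}(q\|p)\ge\rho^2/8$. In either case, $\mathcal E_1$ fails with probability at most $ne^{-mJ/2048}\le\delta/4$.

**Event $\mathcal E_2$.** The sum is binomial with mean $mnp$. Let $\theta=\ln(e+\Lambda/(\eta n))$. Then $npe^\theta=(e\eta n+\Lambda)/2$ and $\theta r\ge1+\eta n+\Lambda$. By the exponential Markov inequality, the failure probability is at most

$$\exp(mnpe^\theta-2\theta mr)\le\exp(-2m-m\Lambda)\le\delta/4.$$

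**Event $\mathcal E_3$.** In Lemma 3, take $c=\sigma=(1,\dots,1)$, $h=-c$ and $B=[n]$. Then $2nN\hat\kappa$ is a sum of $N$ independent copies of $V$, and $\mathbb E\hat\kappa=\kappa$. The choices $\lambda=\pm a\rho/(8C_1\sqrt n)$ bound the failure probability by $2\exp(-a^2\rho^2N/32C_1)\le\delta/4$.

**Event $\mathcal E_4$.** Condition on any $A$ satisfying $\mathcal E_2$. Fix $B$ of size $b$, and $h$ with $d_H(h,c^*)<2b$. The average of $d_H(c^j,h)$ over the agents is at most $2r+2b$.

The variable $N\sum_{i\in B}c_i^*Z_i(h)$ is a sum of $N$ independent centered variables of the kind in Lemma 3. By concavity of the square root, its logarithmic moment generating function is at most $2C_1\lambda^2bN\sqrt{(r+b)/n}$ for $|\lambda|\le b^{-1/2}$. Taking $\lambda=-a\rho/(16C_1\sqrt{r+b})$ gives

$$\Pr\left[\sum_{i\in B}c_i^*Z_i(h)\le-\frac{\rho\kappa b}4\ \middle|\ A\right]\le\exp\left(-\frac{a^2\rho^2Nb}{128C_1\sqrt{n(r+b)}}\right).\tag{4}$$

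At most $(en/b)^b$ subsets of $[n]$ have size at most $b$. The set where $h$ and $c^*$ differ is a union of two such subsets. So there are at most $(en/b)^{3b}$ pairs $(B,h)$ for each $b$. Since $\sqrt b\ln(en/b)\le2\sqrt n$, we have

$$\sqrt{n(r+b)}\left(3\ln\frac{en}b+\frac1b\ln\frac{4n}\delta\right)=O(n+L\sqrt{nr})$$

uniformly in $b\in[n]$. For large enough $C$, the right side of (4) is therefore at most $(en/b)^{-3b}\delta/(4n)$. Summing over the pairs and over $b$ bounds the conditional failure probability by $\delta/4$.

Thus all four events hold with probability at least $1-\delta$. Each round takes $O(Nn)$ time. □

## Proof of Theorem 4

We keep the notation of the previous proof. Let $c^{(0)}=(1,\dots,1)$, and let $c^{(i)}$ be this vector with coordinate $i$ negated. Let $P_i$ be the law of one agent's report $T$ under ground truth $c^{(i)}$. Let $z\in\{0,1\}^n$ indicate the agent's negative weights. Under $c^{(0)}$, the $z_i$ are independent with mean $p$.

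**Lemma 4** (Information Lemma)**.** *If $1/n\le p\le1/2$, then $\mathrm{KL}(P_i\|P_0)=O\big(\rho^2\ell/(n\sqrt p)\big)$ for every $i\in[n]$.*

*Proof.* Expectations, entropies and mutual informations are taken under $c^{(0)}$. Let $Q_b$ be the law of $T$ given $z_i=b$. Then

$$P_0=(1-p)Q_0+pQ_1,\qquad P_i=pQ_0+(1-p)Q_1,$$

$$I(z_i;T)=(1-p)\,\mathrm{KL}(Q_0\|P_0)+p\,\mathrm{KL}(Q_1\|P_0).$$

We first claim that $\mathrm{KL}(P_i\|P_0)\le8\rho^2I(z_i;T)/p$. For $p\le1/4$, convexity gives $\mathrm{KL}(P_i\|P_0)\le I(z_i;T)/p$, and $\rho\ge1/2$. For $p>1/4$, let $\pi=\Pr[z_i=1\mid T]$, so that

$$\frac{dP_i}{dP_0}-1=\frac{\rho(\pi-p)}{p(1-p)}.$$

Pinsker's inequality gives $\mathbb E(\pi-p)^2\le I(z_i;T)/2$. Relative entropy is at most the $\chi^2$ divergence, which is thus at most $15\rho^2I(z_i;T)$. This proves the claim.

The $z_i$ are independent of each other and of the unlabeled points, and the model is invariant under permutations of coordinates. Hence

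$$n\,I(z_i;T)\le I(z;T)\le\ell\,H(y\mid x),$$

where $(x,y)$ is a single labeled point. It remains to show that $H(y\mid x)=O(\sqrt p)$. This is trivial for $p>1/4$, so assume $p\le1/4$.

Given $x$, the agent's weighted sum has mean $\rho S$ and variance at most $4p\|x\|^2$. By Chebyshev's inequality,

$$q(x):=\Pr[y\ne\operatorname{sgn}(S)\mid x]\le\min\{1,16p\|x\|^2/S^2\},$$

where the right side is $1$ if $S=0$. The label has three possible values, so its entropy given this $x$ is $O(q(x)^{3/4})$. Put $t=\sqrt{pn}\ge1$ and $\varphi(s)=\min\{1,(t/|s|)^{3/2}\}$. Then

$$H(y\mid x)=O\big(\mathbb E[(1+\|x\|^2/n)\varphi(S)]\big)=O\big(\mathbb E[(1+x_1^2)\varphi(S)]\big).$$

By (3), for every value of $x_1$,

$$\mathbb E[\varphi(S)\mid x_1]\le\int_0^1\Pr[\,|S|\le tv^{-2/3}\mid x_1]\,dv=O\left(\frac{1+3t}{\sqrt n}\right)=O(\sqrt p).$$

As $\mathbb Ex_1^2=1$, the lemma follows. □

**The number of agents.** Data processing gives $\mathrm{KL}(P_i\|P_0)\le\mathrm{kl}(1-p\|p)=J$. Lemma 1 then gives $m\ge L/(4J)$. In particular, $g=O(\ln n)$ by (1).

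**The number of data points.** Lemmas 1 and 4 give

$$N=\Omega(n\sqrt\eta\,L/\rho^2)\qquad\text{whenever }\eta\ge2/n.\tag{5}$$

Since $r=O(n)$, this finishes the proof for $\eta\ge1/2$. Assume from now on that $\eta<1/2$, so that $\rho>1/2$. It suffices to bound $N$ below by a constant multiple of each of

$$n,\qquad L\sqrt n,\qquad Ln\sqrt\eta,\qquad L\sqrt{ng}.$$

*The first term.* Given the unlabeled points and its own randomness, the algorithm has at most $3^N$ possible outputs. With a uniformly random ground truth, this forces $3^N\ge\frac34\,2^n$.

*The second term.* Couple the ground truths $c^{(0)}$ and $c^{(1)}$ by using the same points, and the same agents' weights outside coordinate $1$. A label can differ only if $|\sum_{i\ge2}c_i^jx_i^{j,k}|\le|x_1^{j,k}|$. Given the weights, these events are independent. By (3), each has probability at most some $\varepsilon=O(n^{-1/2})$, and $\varepsilon\le1/2$ for large $n$.

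When all labels agree, the algorithm errs under at least one of the two ground truths. So $2\delta\ge(1-\varepsilon)^N$, and $N=\Omega(\sqrt n\ln(1/\delta))$. The remaining part of this term, $\sqrt n\ln n$, is $O(n)$.

*The third term.* Use (5) if $\eta\ge2/n$, and the second term otherwise.

*The fourth term.* If $g<12(1+\eta n)$, this follows from the second and third terms. If $\delta>1/n$, it follows from the first, as $g=O(\ln n)$. Assume that neither holds, so in particular $p>0$.

We compare with agents who are noisier than the algorithm expects. Let $p'=g/(12n)$ and $\theta=\ln(p'/p)$. For large $n$, we have $\max\{1/n,p\}\le p'\le1/4$. Since $g\le\Lambda$, we have $\theta\le\ln(e+\Lambda/(\eta n))$, and therefore

$$mnp'\theta\le\tfrac1{12}\ln(1/\delta).\tag{6}$$

Primes will denote laws with $p'$ in place of $p$.

First, $m\,\mathrm{KL}(P_1'\|P_1)\le mn\,\mathrm{kl}(p'\|p)\le mnp'\theta$. By (2) and (6), when reports are drawn from $P_1'$, the algorithm fails to output $c^{(1)}$ with probability at most $\frac1{12}+\frac{\ln2}{\ln(1/\delta)}\le\frac12$. When they are drawn from $P_0$, it outputs $c^{(1)}$ with probability at most $\delta$. A second application of (2) gives

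$$m\,\mathrm{KL}(P_1'\|P_0)\ge\tfrac12\ln(1/\delta)-\ln2.\tag{7}$$

Next we bound the same quantity from above. Let $\mathbb E'$ denote expectation under $c^{(0)}$ with error probability $p'$. Write $|z|=\sum_iz_i$ and $F(T)=\mathbb E'[\,|z|\mid T]$. The likelihood ratio of $z$ under $p$ relative to $p'$ is at least $e^{-\theta|z|}$. By Jensen's inequality, $dP_0/dP_0'\ge e^{-\theta F}$. Hence

$$\mathrm{KL}(P_1'\|P_0)\le\mathrm{KL}(P_1'\|P_0')+\theta\,\mathbb E_{P_1'}F.$$

Write $P_1'=p'Q_0'+(1-p')Q_1'$ as in Lemma 4. Since $p'Q_0'\le P_0'$ as measures, $p'\,\mathbb E_{Q_0'}F\le np'$. By permutation symmetry,

$$\mathbb E_{Q_1'}F=\frac{\mathbb E'[z_1F]}{p'}=\frac{\mathbb E'[\,|z|F\,]}{np'}=\frac{\mathbb E'F^2}{np'}\le\frac{\mathbb E'|z|^2}{np'}\le1+np'.$$

So $\mathbb E_{P_1'}F\le3np'$. Lemma 4, applied at $p'$, and (6) now give

$$m\,\mathrm{KL}(P_1'\|P_0)\le O\big(N/\sqrt{ng}\big)+\tfrac14\ln(1/\delta).$$

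Comparing with (7), and using $\delta\le1/n$ with $n$ large, we get $N=\Omega(\sqrt{ng}\,\ln(1/\delta))$. Since $L\le2\ln(1/\delta)$, this is the fourth term. □
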